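# Where the tail of broad resonances ends: single-lead reflection in the Gaussian $n$-orbital model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\sigma$-model theory of Fyodorov, Skvortsov and Tikhonov predicts a tail $\Gamma^{-2}$ for the resonance widths of a perfectly coupled disordered wire. We determine how far this tail extends in Wegner's Gaussian model with $n\to\infty$ orbitals per site. The number of channels is fixed, and the coupling is perfect at the band centre. For wires of $L\ge n^{1/4}$ sites, with or without time-reversal invariance, we prove the predicted law near the band centre for $n^{-1/2}\ll\Gamma\ll n^{-2/5}$. The exponent $2/5$ cannot be improved: whenever $L\gg n^{1/5}$ the largest widths are of order $n^{-2/5}$, and we find their joint limit law. For squares of side at least $n^{1/4}$ the corresponding scale is $(\log n/n)^{1/2}$. For tori of dimension $d\ge3$ with broken time reversal and $n^{1/2}\ll L^d\le n^C$ it is $n^{-1/2}$; this case uses a local law of Dubova, Yang, Yau and Yin. Finally, in wires with $L\ge n^{1/4}$, a fixed contact with $r$ auxiliary orbitals per channel can extend the tail at the band centre to $n^{-2/(4r+5)}$, and none extends it beyond $n^{-2/(8r+5)}$.

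## 1. Introduction

### 1.1. Broad resonances in extended samples: discussion of the problem

A disordered sample attached to an $M$-channel lead has $S$-matrix poles $E_j-i\Gamma_j$. Fyodorov, Skvortsov and Tikhonov [1] expressed their mean density through the order parameter function of the unitary $\sigma$-model. For a perfectly coupled quasi-1D wire, the density of large $y=2\pi\Gamma/\Delta$ came out as $M/4y^2$, where $\Delta$ is the level spacing. This is half the value for an ergodic cavity. Per unit area of the energy plane the two laws read
$$\varrho_{\rm wire}=\frac{M}{8\pi\Gamma^2},\qquad \varrho_{\rm cavity}=\frac{M}{4\pi\Gamma^2}.\tag{1}$$
In the $\sigma$-model these tails never end. In a microscopic model they must, since the widths have a finite sum. We ask where the tail ends, what replaces it there, and how much a better contact can prolong it.

For a cavity described by an $N\times N$ mean-field matrix the scale is known. Dubach and Erdős [2] located the separation of a broad resonance at $N^{-1/3}$, up to factors $N^\varepsilon$. Fyodorov, Khoruzhenko and Poplavskyi [3] found the mean density on that scale for the GUE; see the review [4]. For block band matrices, M. and T. Shcherbina [5] showed in the $\sigma$-model approximation that *typical* widths follow the GUE law once the bandwidth is well above $N^{1/2}$. Mean densities in strictly one-dimensional samples were studied in [6, 7]. We know of no earlier determination of the largest widths for band matrices. We shall see that they leave the GUE scale much sooner, at bandwidth $N^{5/6}$. The same threshold governs the spectral edge of Hermitian band matrices [8].

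Two ingredients of our method come from earlier work. Gaussian analytic functions were obtained from corners of invariant random matrices by Krishnapur [9], and describe critical perturbations of unitary matrices [10, 11]. The diffusive behaviour of products of two resolvents was established in [12], and down to almost optimal scales in [13, 14, 15]. We need a version for open ends and arbitrary length, without factors $n^\varepsilon$, and prove it directly.

### 1.2. Overview and structure of the paper

We use Wegner's model [16]. Each site of a finite set $\Lambda$ carries $n$ orbitals, and $N=n|\Lambda|$. Let $J$ be a symmetric stochastic matrix on $\Lambda$ with $J_{xx}\ge s>0$. The Hamiltonian $H$ is centred Gaussian, and is either complex Hermitian ($\beta=2$, $\tau=0$) or real symmetric ($\beta=1$, $\tau=1$), with
$$\mathbb E H_{ij}H_{kl}=n^{-1}J_{xy}(\delta_{il}\delta_{jk}+\tau\delta_{ik}\delta_{jl}),\qquad i\in x,\ j\in y .$$
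We let $n\to\infty$ with $M$ and $s$ fixed, while $\Lambda$ and $J$ may depend on $n$.

The lead is attached to $M$ orbitals of a site $o$, with projector $P$. For *direct coupling* the resonances are the eigenvalues of $H-i\gamma P$, $\gamma>0$. We work with their conjugates $z_j=E_j+i\Gamma_j$ in the upper half-plane $\mathbb C_+$. Let $G(z)=(H-z)^{-1}$, and let $G_P$ be its $M\times M$ corner on the coupled orbitals. The $z_j$ are the zeros of
$$\det\big(1+\Sigma(z)G_P(z)\big),\tag{2}$$
where $\Sigma=i\gamma$.

We also allow a *contact with $r$ auxiliary orbitals*. Each coupled orbital $\phi$ then receives $r$ orbitals of its own. On their common span, $i\gamma$ is replaced by a matrix $K=K_0+iww^\dagger$ with $K_0$ Hermitian. The matrix $K$ is the same for all channels and all $n$. By the Schur complement formula, (2) still holds for small $|z|$, with
$$\langle\phi,(z-K)^{-1}\phi\rangle=(z-\Sigma(z))^{-1}.\tag{3}$$

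Let $m(z)=i-z/2+O(z^2)$ be the solution of $m^2+zm+1=0$ that maps $\mathbb C_+$ to itself, and put $m(\bar z)=\overline{m(z)}$. Perfect coupling at $E=0$ means $\Sigma(0)=i$. The geometry enters through the diffusion propagator
$$\Pi_{xy}(p)=[(p+1-J)^{-1}]_{xy},\qquad \Pi=\Pi_{oo},\qquad \Pi_{\max}=\max_x\Pi_{xx}.$$
We call a scale $\eta=\eta_n\to0$ *regular with profile $k$* if
$$n\eta^2\to\infty,\qquad c\log\frac1\eta\le\Pi_{\max}(\eta)\le C\,\Pi(\eta),\qquad \frac{\Pi(p\eta)}{\Pi(\eta)}\to k(p)\quad(p>0).\tag{4}$$
To a profile we attach the centred, circularly symmetric Gaussian analytic $M\times M$ matrix $\mathcal G$ on $\mathbb C_+$ with
$$\mathbb E\,\mathcal G_{ab}(\zeta)\overline{\mathcal G_{cd}(\zeta')}=(\delta_{ac}\delta_{bd}+\tau\delta_{ad}\delta_{bc})\,k\Big(\frac{\zeta-\bar\zeta'}{2i}\Big).\tag{5}$$
Write $Z_\eta$ for the point process $\{z_j/\eta\}$ in $\mathbb C_+$. Convergence of point processes and of mean densities is vague convergence.

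**Theorem 1.** *Let $\eta$ be regular and $\sigma=(\Pi(\eta)/n)^{1/2}$. Suppose that $\sigma^{-1}(1+\Sigma m)(\eta\zeta)\to a(\zeta)$ locally uniformly in $\mathbb C_+$. Then $Z_\eta$ converges in law to the zeros of $\det(a(\zeta)+\mathcal G(\zeta))$. The mean densities converge as well.*

At $\gamma=1$ the mismatch $1+\Sigma m$ has size $|z|/2$. It overtakes the fluctuation $\sigma$ at the scale $\Gamma_*$ defined by
$$n\Gamma_*^2=4\,\Pi(\Gamma_*).\tag{6}$$

**Theorem 2.** *Suppose that $\Gamma_*$ is regular. Take direct coupling with $\gamma=1+\alpha\Gamma_*/2$, where $\alpha\in\mathbb R$ is fixed. Let $\Gamma_{(1)}\ge\Gamma_{(2)}\ge\dots$ be the widths of all resonances, at all energies. Then for every $j$*
$$(\Gamma_{(1)},\dots,\Gamma_{(j)})/\Gamma_*\ \Rightarrow\ (Y_1,\dots,Y_j).$$
*Here $\infty>Y_1\ge Y_2\ge\dots$ are the imaginary parts of the zeros of $\det(\zeta-i\alpha+\mathcal G(\zeta))$ in $\mathbb C_+$, with $Y_j=0$ if there are fewer than $j$ zeros.*

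Section 2 proves both theorems. Section 3 applies them to $J=1+D\nabla^2$, where $\nabla^2$ is the lattice Laplacian and $0<D<1/(2d)$ is fixed. It also treats matching contacts (Theorem 3) and dimensions $d\ge3$ (Theorem 4). The resulting scales are as follows.

| Sample | Scale of the largest widths |
|---|---|
| wire, $L\ll n^{1/5}$ | $(4/N)^{1/3}$ |
| wire, $L\gg n^{1/5}$ | $(16/(Dn^2))^{1/5}$ |
| square, $L\ge n^{1/4}$ | $(2\log n/(\pi Dn))^{1/2}$ |
| torus, $d\ge3$, $\beta=2$, $n^{1/2}\ll L^d\le n^C$ | $n^{-1/2}$ |

## 2. Derivation of the limit theorems

### 2.1. A reminder on Gaussian resolvents

Since $\Pi_{xx}(p)$ is an average of $(p+\omega)^{-1}$ over $\omega\in[0,2-2s]$, we have
$$\frac1{\eta+2}\le\Pi_{xx}(\eta)\le\frac1\eta,\qquad |\Pi_{xx}(p\eta)|\le\max\Big(1,\frac1{\operatorname{Re}p}\Big)\Pi_{xx}(\eta)\quad(\operatorname{Re}p>0).\tag{7}$$
By Vitali's theorem, the limit in (4) is therefore locally uniform in $\operatorname{Re}p>0$. We also have $0\le\Pi_{xy}(\eta)\le\Pi_{\max}(\eta)$ and $\sum_y\Pi_{xy}(\eta)=1/\eta$.

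Write $G_{xy}$ for the $n\times n$ blocks of $G$, $\operatorname{tr}=n^{-1}\operatorname{Tr}$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Let $P_x$ project on the site $x$. For $\eta=\operatorname{Im}z>0$ put
$$\epsilon=\frac1{n\eta^2},\quad g_x=\operatorname{tr}G_{xx},\quad m_x=\mathbb Eg_x,\quad v_x=\operatorname{Im}m_x,\quad t_{xy}=\frac1n\mathbb E\|G_{xy}\|_2^2 .$$
We use Gaussian integration by parts and the Poincaré inequality [17]:
$$\mathbb EH_{ij}f=\frac{J_{xy}}n\,\mathbb E(\partial_{ji}+\tau\partial_{ij})f,\qquad \operatorname{Var}f\le\frac2n\,\mathbb E\|A\|_2^2\quad\text{if }df=\operatorname{Tr}(A\,dH).\tag{8}$$
The identity $GG^\dagger=G^\dagger G=\operatorname{Im}G/\eta$ gives $\|GP_xG\|_2=\|\operatorname{Im}G_{xx}\|_2/\eta$. Together with (8), it yields
$$\sum_yt_{xy}=\sum_yt_{yx}=\frac{v_x}\eta,\qquad \operatorname{Var}g_x\le2\epsilon^2\eta^2t_{xx}\le2\epsilon^2\eta\,v_x.\tag{9}$$

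The law of $H$ is invariant under unitary (for $\beta=1$, orthogonal) rotations of the orbitals at $o$. For a traceless matrix $X$ and columns $u_a$ of a Haar matrix, $\mathbb E|u_a^\dagger Xu_b|^2\le C\|X\|_2^2/n^2$. Taking $X=G_{oo}-g_o$ and using (9), we get
$$\mathbb E\|G_P-m_o\|_2^2\le C(1+\epsilon)\,t_{oo}/n.\tag{10}$$

### 2.2. Averages of one and two resolvents

In this subsection all constants depend only on $s$.

**Lemma 1.** *If $\epsilon\le c$ and $\eta\le3$, then $|m_x-m|\le C\epsilon$ for all $x$. If also $|z|\le c$, then $|m_x-m|\le C\epsilon\eta$.*

*Proof.* As in [18], we treat the error as a shift of the spectral parameter. Define $e_x$ by
$$-1/m_x=z+e_x+\sum_yJ_{xy}m_y.\tag{11}$$
Applying (8) to $\operatorname{tr}P_xHG=1+zg_x$ gives
$$m_xe_x=\sum_yJ_{xy}\Big[\mathbb E(g_x-m_x)(g_y-m_y)+\frac\tau{n^2}\sum_{i\in x,\,j\in y}\mathbb EG_{ji}^2\Big].$$
Put $h_x=\eta+(Jv)_x\ge sv_x$. By (9), $|m_xe_x|\le C\epsilon\eta\sqrt{v_xh_x}$. The imaginary part of (11) reads $v_x/|m_x|^2=h_x+\operatorname{Im}e_x$. Hence
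$$|e_x|^2\le C(\epsilon\eta)^2h_x(h_x+|e_x|),\qquad\text{so}\qquad|e_x|\le C\epsilon\eta h_x\le h_x/2 .$$
It follows that $1/v_x\ge h_x/2\ge sv_x/2$. Thus all $v_x$ and $h_x$ are bounded, and $|e_x|\le C\epsilon\eta\le\eta/2$.

Next we use the hyperbolic contraction familiar from [19]. The quantity $\rho(a,b)=|a-b|/\sqrt{\operatorname{Im}a\operatorname{Im}b}$ is invariant under $a,b\mapsto-1/a,-1/b$. Let $\rho_1=\max_x\rho(m_x,m)$ be attained at $x$, and let $\rho_0=\rho(z+e_x,z)\le C\epsilon$. Compare (11) with $-1/m=z+m$. Cauchy–Schwarz, in both the numerator and the denominator, gives
$$\rho_1\le\frac{w_0\rho_0+w_1\rho_1}{w_0+w_1},\qquad w_0=\sqrt{\eta\operatorname{Im}(z+e_x)},\quad w_1=\sqrt{(Jv)_x\operatorname{Im}m}.$$
So $\rho_1\le\rho_0$, which proves the first claim.

For the second, the vector $f_x=m_x-m$ satisfies $f_x=m_xm\,(e_x+(Jf)_x)$, and $m_xm=-1+O(c)$. Therefore $\|(1+J)f\|_\infty\le C\epsilon\eta+Cc\|f\|_\infty$. By diagonal dominance, $\|(1+J)f\|_\infty\ge2s\|f\|_\infty$. Taking $c$ small finishes the proof. ∎

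**Lemma 2.** *Let $|z|,|z'|\le c$ and $|\operatorname{Im}z|,|\operatorname{Im}z'|\ge\eta$, where $\epsilon=1/(n\eta^2)\le c$. Put $p=1/(m(z)m(z'))-1$. Then $t_{xx}(z)\le C\,\Pi_{\max}(\eta)$ for all $x$, and*
$$\mathbb E\big|\operatorname{tr}G_{oo}(z)G_{oo}(z')-\Pi(p)\big|^2\le C\epsilon^2\,\Pi_{\max}(\eta)^2.$$

*Proof.* Primes denote evaluation at $z'$. Set
$$Q=GP_oG',\qquad \ell_x=\operatorname{tr}Q_{xx},\qquad T_x=t_{xo}+t'_{ox},\qquad U=T+JT,$$
and let $t$ be the largest of all $t_{xx}$ and $t'_{xx}$. Then $|\mathbb E\ell_x|\le T_x$. By (9) and Lemma 1, $\sum_xU_x\le C/\eta$.

The gradient of $\ell_x$ is $-n^{-1}(GP_oG'P_xG+G'P_xGP_oG')$. Its Hilbert–Schmidt norm is at most $\epsilon(\|G'_{ox}\|_2+\|G_{xo}\|_2)$. So (8) gives
$$\operatorname{Var}\ell_x\le4\epsilon^2T_x.\tag{12}$$
This bound is summable in $x$, which is why the size of $\Lambda$ will not matter.

Integration by parts in $\operatorname{tr}P_xHQ=z\ell_x+\delta_{xo}g'_o$ yields
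$$-\mathbb E\big[(z+(Jg)_x)\ell_x\big]-\mathbb E\big[g'_x(J\ell)_x\big]=\delta_{xo}m'_o+\frac\tau{n^2}\sum_yJ_{xy}\,\mathbb E\sum_{i\in x,\,j\in y}(G+G')_{ji}Q_{ji}.$$
The inner sum has modulus at most $2\eta^{-1}\|G_{yo}\|_2\|G'_{ox}\|_2$, so the last term is at most $\epsilon\eta U_x$.

Now replace $g$ and $g'$ by $m$ and $m'$. Lemma 1 controls the means, and (9) and (12) control the covariances. After division by $m'$ we obtain
$$\big((p+1-J)\,\mathbb E\ell\big)_x=\delta_{xo}+e_x,\qquad |e_x|\le C\epsilon\eta(\delta_{xo}+U_x)+C\epsilon^2\eta\sqrt{tU_x}.$$

The equation for $m$ gives $|m|^{-2}=1+\operatorname{Im}z/\operatorname{Im}m\ge1+\eta$, and likewise for $m'$. Hence $|p+1|\ge1+\eta$, and the Neumann series shows that $|\Pi_{ox}(p)|\le\Pi_{ox}(\eta)$. Since $\sum_x\Pi_{ox}(\eta)^2\le\Pi_{\max}(\eta)/\eta$, Cauchy–Schwarz gives
$$|\mathbb E\ell_o-\Pi(p)|\le C\epsilon\,\Pi_{\max}(\eta)+C\epsilon^2\sqrt{t\,\Pi_{\max}(\eta)}.\tag{13}$$

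This holds with any site in the role of $o$. For $z'=\bar z$ we have $\mathbb E\ell_o=t_{oo}$. Maximising over the site gives $t\le C\Pi_{\max}+C\sqrt{t\,\Pi_{\max}}$, so $t\le C\Pi_{\max}(\eta)$. Inserting this in (12) and (13) proves the lemma. ∎

### 2.3. Proof of Theorem 1

*Reduction to a quadratic form.* By rotation invariance at $o$, we may replace the coupled orbitals by the columns of $\Xi(\Xi^\dagger\Xi)^{-1/2}$. Here $\Xi$ is an independent $n\times M$ matrix of standard Gaussians, real or complex according to $\beta$. By (2), $Z_\eta$ has the law of the zero set of $\det F_n$, where
$$F_n(\zeta)=\frac{\Xi^\dagger B(\zeta)\,\Xi}{n\sigma},\qquad B(\zeta)=1+\Sigma(\eta\zeta)G_{oo}(\eta\zeta).\tag{14}$$
Since $\sigma^2\le1/(n\eta)\to0$, the hypothesis implies $\Sigma(\eta\zeta)\to i$.

*Convergence in law.* Given $H$, the matrix $F_n(\zeta)$ has scalar mean $\sigma^{-1}\operatorname{tr}B(\zeta)$. Its centred part $\mathring F$ satisfies
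$$\begin{aligned}\mathbb E_\Xi\,\mathring F_{ab}(\zeta)\overline{\mathring F_{cd}(\zeta')}&=(\delta_{ac}\delta_{bd}+\tau\delta_{ad}\delta_{bc})\,\frac{\operatorname{tr}B(\zeta)B(\zeta')^\dagger}{n\sigma^2},\\ \mathbb E_\Xi\,\mathring F_{ab}(\zeta)\mathring F_{cd}(\zeta')&=(\delta_{ad}\delta_{bc}+\tau\delta_{ac}\delta_{bd})\,\frac{\operatorname{tr}B(\zeta)B(\zeta')}{n\sigma^2}.\end{aligned}\tag{15}$$
Recall that $n\sigma^2=\Pi(\eta)\to\infty$ and $\epsilon\to0$. The following limits hold in $L^2$, uniformly on compact sets.

- By Lemmas 1 and 2, (7) and (9), $g_o-m=O(\epsilon\eta\sqrt{\Pi(\eta)})=O(\sqrt\epsilon\,\sigma)$. So the conditional mean tends to $a(\zeta)$.
- For the pair $z=\eta\zeta$, $z'=\eta\bar\zeta'$ we have $p=\eta(\zeta-\bar\zeta')/(2i)+O(\eta^2)$. By Lemma 2, the first line of (15) tends to (5).
- For $z=\eta\zeta$, $z'=\eta\zeta'$ we have $p\to-2$. The spectrum of $J$ lies in $[2s-1,1]$, so $\Pi(p)=O(1)$. The second line of (15) therefore tends to zero.

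A real linear functional of finitely many values of $\mathring F$ has the form $\sum_j\mu_j(\xi_j^2-1)$, with independent standard normal $\xi_j$. Here
$$\max_j|\mu_j|\le C\max\|B\|/(n\sigma)\le C\sqrt{\epsilon/\Pi(\eta)}\to0.\tag{16}$$
Lyapunov's theorem gives convergence of the finite-dimensional distributions of $F_n$ to those of $a+\mathcal G$.

Moreover $\mathbb E\|F_n\|_2^2$ is locally bounded. By the mean value inequality, so is the expectation of its supremum over a compact set. Thus $F_n\Rightarrow a+\mathcal G$ as analytic functions. The limiting determinant is almost surely not identically zero, so Hurwitz's theorem gives convergence of the zeros.

*Convergence of means.* It suffices to bound $\mathbb E\mathcal N^2$, where $\mathcal N$ counts the zeros in a compact set. Let $\mathcal A$ be the event $\operatorname{tr}B(i)B(i)^\dagger\ge\Pi(\eta)/4$.

The function $n^{-1/2}\|B(i)\|_2$ is $C\epsilon$-Lipschitz in the standard Gaussians that generate $H$. Its median is asymptotic to $\sqrt{\Pi(\eta)}$. Gaussian concentration and (4) give
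$$\mathbb P(\mathcal A^c)\le e^{-c\Pi(\eta)/\epsilon^2}\le\eta^{c'/\epsilon^2}.$$
The widths sum to $M\gamma$ or $M|w|^2$, so always $\mathcal N\le C/\eta$. The event $\mathcal A^c$ therefore contributes $o(1)$.

On $\mathcal A$ we claim that $\mathbb E_\Xi|\det F_n(i)|^2\ge c$ for large $n$. Otherwise, take a sequence of realisations in $\mathcal A$ along which this expectation tends to zero. Divide $F_n(i)$ by
$$\big(|\operatorname{tr}B|^2/\sigma^2+\operatorname{tr}BB^\dagger/\Pi(\eta)\big)^{1/2}\ge\tfrac12 .$$
By (15) and (16), a subsequence converges to a Gaussian matrix. Either this matrix is a nonzero constant multiple of the identity, or its diagonal entries have no atoms and are independent of each other and of the other entries. In both cases its determinant is almost surely nonzero. This contradicts Fatou's lemma.

The Carbery–Wright inequality [20] states that a polynomial $f$ of degree $j$ in Gaussian variables satisfies $\mathbb P(|f|\le u\,\mathbb E|f|)\le Cj\,u^{1/j}$. Apply it to $|\det F_n(i)|^2$. It shows that on $\mathcal A$ the negative part of $\log|\det F_n(i)|$ is bounded in $L^2$. Finally, Jensen's formula gives
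$$\mathcal N\le C\big(\log\sup|\det F_n|-\log|\det F_n(i)|\big),$$
with the supremum taken over a larger compact set. Hence $\mathbb E\mathcal N^2\le C$. ∎

### 2.4. Proof of Theorem 2

At $\eta=\Gamma_*$ we have $\sigma=\Gamma_*/2$, so Theorem 1 applies with $a=-i(\zeta-i\alpha)$. The phase can be absorbed in $\mathcal G$. We must exclude broad resonances far from the origin.

Fix $\delta\in(0,1)$ and a large $R$. All widths are at most $\gamma\le2$, so we consider
$$\Omega=\{\delta\Gamma_*\le\Gamma\le2,\ |z|\ge R\Gamma_*\},\qquad \Omega^+=\{\tfrac12\delta\Gamma_*\le\Gamma\le3,\ |z|\ge\tfrac12R\Gamma_*\},$$
where $z=E+i\Gamma$. Put $b=m_o-i/\gamma$.

The relation $|z|=|m-i||m+i|/|m|$ gives $|m-i|\ge c\min(1,|z|)$. On $\Omega^+$, Lemma 1 gives $m_o-m=o(\min(1,|z|))$. Hence, for large $R$ and $n$,
$$|b(z)|\ge c\min(1,|z|)\qquad\text{on }\Omega^+.\tag{17}$$

At a resonance $z_j$ the matrix $G_P$ has the eigenvalue $i/\gamma$, so $\|(G_P-m_o)/b\|_2^2\ge1$ there. This function is subharmonic in $\Omega^+$. If $z_j\in\Omega$, we average it over the disc of radius $\Gamma_j/2$ around $z_j$. Taking expectations and using (10), we find
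$$\mathbb P(\text{some }z_j\in\Omega)\le C\int_{\Omega^+}\Big(1+\frac1{n\Gamma^2}\Big)\frac{t_{oo}(z)}{n\min(1,|z|)^2}\,\frac{dE\,d\Gamma}{\Gamma^2}.\tag{18}$$

For $|z|\le c$, Lemma 2 with (4), (6) and (7) gives $t_{oo}/n\le C\Gamma_*^2/\delta$. The integral of $|z|^{-2}$ over $E$ is at most $C/(R\Gamma_*)$. This region therefore contributes at most $C/(\delta^2R)$.

For $|z|>c$ we use $t_{oo}\le v_o/\Gamma$ and $\int v_o\,dE=\pi$. This region contributes at most $C/(n\delta^2\Gamma_*^2)$, which tends to zero.

So the points of $Z_{\Gamma_*}$ above height $\delta$ stay in a bounded set with probability close to one. The limit process inherits this property and has finitely many points above each positive height. The numbers of points above given heights then converge jointly, for all heights outside a countable set. This is equivalent to the theorem. ∎

## 3. Analysis of particular geometries

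### 3.1. Quasi-1D wires

Let $\Lambda=\{1,\dots,L\}$ with Neumann Laplacian and $o=1$. The length $L=L_n$ is arbitrary. The Appendix shows that, uniformly in $L$,
$$\Pi_{\max}(p)=\Pi(p)\sim\frac{\coth(L\sqrt{p/D})}{\sqrt{Dp}}\qquad(p\to0).\tag{19}$$
Thus every scale $n^{-1/2}\ll\eta\ll1$ with $L\sqrt{\eta/D}\to\lambda\in[0,\infty]$ is regular, with profile
$$k_\lambda(p)=\frac{\coth(\lambda\sqrt p)}{\sqrt p\,\coth\lambda},\qquad k_0(p)=p^{-1},\qquad k_\infty(p)=p^{-1/2}.$$

**Corollary.** *Consider the wire with direct coupling and $\beta=1$ or $2$.*

*(a) Let $\gamma=1$, $n^{-1/2}\ll\eta\ll\Gamma_*$ and $L\sqrt{\eta/D}\to\lambda$. Then $Z_\eta$ converges to the zeros of $\det\mathcal G$ with profile $k_\lambda$. The limiting mean density at height $Y$ is $\frac M{4\pi}(\log k_\lambda)''(Y)$.*

*(b) Let $L/n^{1/5}\to L_0\in[0,\infty]$. Then Theorem 2 holds with profile $k_\lambda$, where $\lambda^5\tanh\lambda=4L_0^5/D^3$. All $Y_j$ are almost surely positive. Moreover*
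$$\Gamma_*\sim(4/N)^{1/3}\quad\text{if }L_0=0,\qquad \Gamma_*\sim\big(16/(Dn^2)\big)^{1/5}\quad\text{if }L_0=\infty.$$

*(c) Let $\gamma=\gamma_n>0$ be arbitrary and $\Gamma_*\ll\eta\ll1$. With probability tending to one, a given compact subset of $\mathbb C_+$ contains at most $M$ points of $Z_\eta$.*

*Proof.* (a) We have $\sigma\ge\Gamma_*/2\gg\eta$, so Theorem 1 applies with $a=0$. The mean density of zeros is $(4\pi)^{-1}$ times the Laplacian of $\mathbb E\log|\det\mathcal G|^2$ [21]. This expectation equals $M\log k_\lambda(Y)$ plus a constant.

(b) The equation for $\lambda$ and the asymptotics follow from (6) and (19). For positivity, let $h\to0$. Then $k_\lambda(h)^{-1/2}\big(h\zeta-i\alpha+\mathcal G(h\zeta)\big)$ converges in law to the Gaussian matrix with profile $k_\infty$ if $\lambda=\infty$, and $k_0$ otherwise. That matrix is stationary under real translations, and it is mixing because its covariance decays. The zeros of its determinant have positive density, so almost surely there are infinitely many. By Hurwitz's theorem, the original determinant has at least $j$ zeros with probability one.

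(c) Now $\sigma\ll\eta$. By (10), Lemmas 1 and 2, and the mean value inequality,
$$G_P(\eta\zeta)=m(\eta\zeta)+O(\sigma)\quad\text{in probability, uniformly on compact sets.}\tag{20}$$
Hence $\eta^{-1}(G_P-i/\gamma)=c_n-\zeta/2+o(1)$ with a deterministic constant $c_n$. Along subsequences $c_n$ converges or tends to infinity. In either case Hurwitz's theorem allows at most $M$ zeros. ∎

For $\lambda=\infty$ and $\lambda=0$, part (a) gives exactly the two laws (1). For intermediate $\lambda$ it gives the short-wire crossover of [1], now also for $\beta=1$.

For $M=1$, the function with profile $p^{-\theta}$ is the hyperbolic Gaussian analytic function of intensity $\theta$ [21]. So the factor of two in (1) reflects a change of the whole point process, from the determinantal case $\theta=1$ to $\theta=1/2$. The latter is the value at which the number variance changes its order of growth [22].

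*The shape of the cutoff.* Take $M=1$, $\beta=2$, $k=p^{-\theta}$ and $\zeta=X+iY$. Conditionally on vanishing at $\zeta$, the function $\zeta-i\alpha+\mathcal G$ has a Gaussian derivative with mean $1+\theta(\zeta-i\alpha)/(2iY)$ and variance $\theta Y^{-2-\theta}/4$. The Kac–Rice formula gives the limiting mean density on the scale $\Gamma_*$:
$$\frac{\theta+Y^\theta\big[\theta^2X^2+((2+\theta)Y-\theta\alpha)^2\big]}{4\pi Y^2}\;e^{-Y^\theta[X^2+(Y-\alpha)^2]}.\tag{21}$$
At $\theta=1$ this agrees, after rescaling, with the GUE density of [3]. For a long wire at perfect coupling, $\theta=1/2$ and $\alpha=0$. The expected number of limit points above height $Y$ is then
$$\frac12\operatorname{erfc}(Y^{5/4})+\frac{e^{-Y^{5/2}}}{8\sqrt\pi\,Y^{5/4}},$$
which also bounds $\mathbb P(Y_1>Y)$.

### 3.2. Wires with a matching contact

Part (c) shows that retuning $\gamma$ cannot prolong the tail. A contact with internal structure can.

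**Theorem 3.** *Consider the wire with $L\ge n^{1/4}$ and a fixed contact with $r$ auxiliary orbitals. Suppose that $1+\Sigma m=a_qz^q+O(z^{q+1})$, with $q\ge1$ and $a_q\neq0$. Put*
$$\eta_q=\big(|a_q|^2n\sqrt D\big)^{-2/(4q+1)},$$
*and let $\mathcal G$ have profile $p^{-1/2}$.*

*(a) The process $Z_\eta$ converges to the zeros of $\det\mathcal G$ if $n^{-1/2}\ll\eta\ll\eta_q$, and to the zeros of $\det(\zeta^q+\mathcal G)$ if $\eta=\eta_q$. It converges to the empty process if $\eta_q\ll\eta\ll1$.*

*(b) Every such contact has $q\le2r+1$. For every $r$ there is one with $q\ge r+1$.*

*Proof.* (a) By (19), $|a_q|\eta^q/\sigma\sim(\eta/\eta_q)^{q+1/4}$. The first two claims follow from Theorem 1, and the third from (2) and (20).

(b) The ideal self-energy $\Sigma_*=-1/m$ solves $\Sigma_*^2-z\Sigma_*+1=0$. Hence $\Sigma^2-z\Sigma+1=O(z^q)$. By (3), $\Sigma$ is a ratio of polynomials of degree at most $r$. So the numerator of $\Sigma^2-z\Sigma+1$ has degree at most $2r+1$. It is not zero, since the quadratic equation has no rational solution. Thus $q\le2r+1$.

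The construction is a form of Darlington synthesis [23]. The variable $\omega=z/(z-i\delta)$ satisfies $|\omega|\le1$ for $\operatorname{Im}z\le0$. Expand $\Sigma_*$ in powers of $\omega$, and let $\Sigma$ be its Taylor polynomial of degree $r$. Then $\Sigma-\Sigma_*=O(z^{r+1})$. The constant term is $i$ and the other coefficients are $O(\delta)$. For small $\delta>0$ we therefore have $\operatorname{Im}\Sigma>0$ on the closed lower half-plane.

It remains to realise $\Sigma$ in the form (3). Put
$$f=(z-\Sigma)^{-1},\qquad \chi=(z-i\delta)^r(z-\Sigma).$$
The polynomial $\chi$ is monic of degree $r+1$, with all its zeros in $\mathbb C_+$. On the real line, $|\chi|^2\operatorname{Im}f/\pi$ is a positive polynomial of degree at most $2r$. It therefore equals $|\phi|^2$ for some polynomial $\phi$ of degree at most $r$. Since $f\sim1/z$, the Herglotz representation gives
$$f(z)=\int\frac{|\phi(E)/\chi(E)|^2}{z-E}\,dE\quad(\operatorname{Im}z<0),\qquad\int|\phi/\chi|^2\,dE=1 .$$

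Equip the polynomials $\psi$ of degree at most $r$ with the squared norm $\int|\psi/\chi|^2dE$. Define $K\psi=E\psi-\psi_r\chi$, where $\psi_r$ is the coefficient of $E^r$. The function $\overline{\psi/\chi}$ continues analytically to $\mathbb C_+$ and behaves as $\bar\psi_r/E$ at infinity. Closing contours in $\mathbb C_+$ gives $\operatorname{Im}\langle\psi,K\psi\rangle=\pi|\psi_r|^2$. So $K$ has the form $K_0+iww^\dagger$.

Finally,
$$(z-K)^{-1}\phi=\frac{\phi(E)-\chi(E)\phi(z)/\chi(z)}{z-E}.$$
For $\operatorname{Im}z<0$, the same contour argument shows that the second term contributes nothing to $\langle\phi,(z-K)^{-1}\phi\rangle$. This matrix element is therefore $f(z)$, which is (3). ∎

A simple example is one auxiliary orbital with hopping $\sqrt2$ and loss $2$. Then $\Sigma=2/(z-2i)$ and $1+\Sigma m=z^2/8+O(z^3)$. The end of the tail moves from $n^{-2/5}$ to $n^{-2/9}$.

### 3.3. Two-dimensional samples

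Take an $L\times L$ square with Neumann Laplacian and $L\ge n^{1/4}$, with the lead at a corner. By the Appendix, for $cn^{-1/2}\le p\to0$,
$$\Pi(p)\sim\frac{\log(1/p)}{\pi D},\qquad\Pi_{\max}(p)\le C\log(1/p).\tag{22}$$
Hence $\Gamma_*\sim(2\log n/(\pi Dn))^{1/2}$, and this scale is regular with $k\equiv1$.

The matrix $\mathcal G$ no longer depends on $\zeta$. The limit points in Theorem 2 are the eigenvalues of $i\alpha-\mathcal G$ that lie in $\mathbb C_+$, so there are at most $M$ of them. For $M=1$, with $\xi$ standard normal,
$$\Gamma_{(1)}/\Gamma_*\Rightarrow\max(0,\ \alpha+\xi/\sqrt\beta).$$

### 3.4. Dimensions $d\ge3$

Here the relevant scale is $n^{-1/2}$, just outside the range of Lemmas 1 and 2. Let $u_j$ be the $j$-step return probability of the walk $1+D\nabla^2$ on $\mathbb Z^d$. Put $u_{\rm odd}=u_1+u_3+\cdots$ and $u_{\rm ev}=u_2+u_4+\cdots$.

**Theorem 4.** *Let $\beta=2$, $d\ge3$ and $\Lambda=(\mathbb Z/L\mathbb Z)^d$. Let $n$ be a $d$-th power, with $n^{1/2}\ll L^d\le n^C$. Take direct coupling with $\gamma=1+\alpha/(2\sqrt n)$. Then the numbers $\sqrt n\,\Gamma_{(j)}$ converge jointly in law to the ordered positive imaginary parts of the eigenvalues of*
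$$2\sqrt{u_{\rm odd}}\;V_1+i\big(\alpha+2\sqrt{u_{\rm ev}}\;V_2\big),$$
*followed by zeros. Here $V_1,V_2$ are independent $M\times M$ GUE matrices whose entries have variance one.*

*Proof.* We use the local semicircle law and the quantum diffusion estimate of [15, Theorems 2.3 and 2.4]. In our notation they imply the following. Fix $\kappa>0$ and put $\mathcal B=1/n+1/(N\Gamma)$. Outside an event of probability smaller than any power of $N$,
$$|g_o-m|\le n^\kappa\mathcal B,\qquad\Big|\operatorname{tr}G_{oo}(z)G_{oo}(z')-\Pi\Big(\frac1{m(z)m(z')}-1\Big)\Big|\le n^{1+\kappa}\mathcal B^{6/5},\tag{23}$$
for all $|E|\le2-\kappa$, $N^{-1+\kappa}\le\Gamma\le1$ and $z'\in\{z,\bar z\}$.

Take $\kappa$ small. On the part of this domain where $\Gamma\ge\delta n^{-1/2}/2$, we have $\mathcal B\le2/n$ for large $n$. With the Appendix, this gives
$$t_{oo}\le C,\qquad \mathbb E|g_o-m|^2\le n^{-3/2}.\tag{24}$$

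*Local convergence.* Use (14) with $\eta=\sigma=n^{-1/2}$. By (23) and the Appendix, in probability and locally uniformly,
$$\sigma^{-1}\operatorname{tr}B\to\frac{\zeta-i\alpha}{2i},\qquad\operatorname{tr}BB^\dagger\to u_{\rm ev}+u_{\rm odd},\qquad\operatorname{tr}B^2\to u_{\rm ev}-u_{\rm odd}.$$
By Parseval's identity, the mean of $\operatorname{tr}BB^\dagger$ over a circle of radius $h$ exceeds its value at the centre by at least $h^2\|\partial_\zeta B\|_2^2/n$. Since the limit of $\operatorname{tr}BB^\dagger$ is constant, $n^{-1/2}\|B(\zeta)-B(\zeta')\|_2\to0$.

This has two consequences. First, the limits in (15) do not depend on $\zeta$ and $\zeta'$. Second, comparison with $\zeta'=i\mu$ gives $n^{-1/2}\|B(\zeta)\|\le C/\mu+o(1)$ for every $\mu>0$, which replaces (16).

The argument of Section 2.3, with tightness from (24), now gives
$$F_n\Rightarrow\frac{\zeta-i\alpha}{2i}-\sqrt{u_{\rm ev}}\,V_2+i\sqrt{u_{\rm odd}}\,V_1 .$$
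The zeros of the limiting determinant are the stated eigenvalues.

*Other energies.* We repeat Section 2.4 with $n^{-1/2}$ in place of $\Gamma_*$, starting with (17). For $|E|\le2-\kappa$ and $\Gamma\le1$ it follows from (24). Elsewhere it follows from Lemma 1, provided that $\Gamma\ge\mu n^{-1/2}$ with $\mu$ large.

In the remaining region, $|E|>2-\kappa$ and $\Gamma<\mu n^{-1/2}$, we use that $\Gamma v_o(E+i\Gamma)$ increases with $\Gamma$. Lemma 1 at height $\mu n^{-1/2}$ gives
$$v_o\le(C\mu/\delta)\big(\sqrt\kappa+\mu^{-2}+o(1)\big).$$
This is at most $1/2$ if we choose $\mu$ large and then $\kappa$ small. Then $|b|\ge1/3$ in this region, so (17) and (18) hold.

By (24), the region $|E|\le2-\kappa$, $\Gamma\le1$ contributes at most $C_\delta/R$ to (18). The region $\Gamma>1$ contributes $O(1/n)$. In the rest we use $t_{oo}\le v_o/\Gamma$ and
$$\int_{|E|>2-\kappa}v_o\,dE=\pi-\int_{|E|\le2-\kappa}v_o\,dE\le C(\kappa+\sqrt\Gamma)+o(1),$$
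which follows from (24) and the Hölder continuity of $m$. Its contribution is at most $C_\delta\kappa+o(1)$. Let $n\to\infty$, and then $R\to\infty$ and $\kappa\to0$. The proof ends as in Section 2.4. ∎

## 4. Summary and discussion

In the Gaussian $n$-orbital wire with $L\ge n^{1/4}$, the law $M/4y^2$ of [1] holds near the band centre for $n^{-1/2}\ll\Gamma\ll n^{-2/5}$, and with direct coupling it holds no further. The cause is that a coupling which is perfect at a real energy has a mismatch of order $\Gamma$ at depth $\Gamma$. The $\sigma$-model limit sends $n\to\infty$ at fixed $n^2\Gamma$ and does not see this mismatch, so our result is consistent with [1].

The largest widths detect the geometry long before localization sets in. A wire leaves the ergodic scale at $L\asymp n^{1/5}$, that is, at $n\asymp N^{5/6}$. In wires the limit process on the largest scale has infinitely many points. In the samples of Sections 3.3 and 3.4 it has at most $M$, and for one perfectly coupled channel it is empty with probability $1/2$.

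Our results are restricted to Gaussian block models and fixed $M$. They say nothing about widths $\Gamma\ll n^{-1/2}$, where the $\Gamma^{-1}$ and $\Gamma^{-3/2}$ laws of [1] lie. We have also not determined the best order $q$ attainable with $r$ auxiliary orbitals, beyond the bounds $r+1\le q\le2r+1$.

## Appendix. Lattice diffusion propagators

**$d=1$.** Put $\cosh\vartheta=1+p/(2D)$. The homogeneous solutions that satisfy the Neumann condition at one end are $\cosh((x-\frac12)\vartheta)$ and $\cosh((L+\frac12-x)\vartheta)$. They give
$$\Pi_{xx}(p)=\frac{\cosh L\vartheta+\cosh((L+1-2x)\vartheta)}{2D\sinh\vartheta\,\sinh L\vartheta}.$$
The maximum is attained at $x=1$ and equals $(\coth L\vartheta\,\coth\frac\vartheta2-1)/(2D)$. We have $\vartheta\sim\sqrt{p/D}$. Since $\coth u$ decreases and $u\coth u$ increases, (19) holds uniformly in $L$.

**$d=2$.** Here $\Pi_{xx}(p)=\int_0^\infty e^{-pt}\psi_t(x_1)\psi_t(x_2)\,dt$, where
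$$\psi_t(x)=\frac1L+\frac2L\sum_{j=1}^{L-1}\cos^2\frac{\pi j(x-1/2)}L\;e^{-2Dt(1-\cos(\pi j/L))}.$$
Comparison of monotone sums with integrals gives $\psi_t(x)\le L^{-1}+C(1+t)^{-1/2}$. It also gives $\psi_t(1)=(1+o(1))(\pi Dt)^{-1/2}+O(1/L)$ as $t\to\infty$. When $pL^2\ge c$, the terms containing $1/L$ contribute $O(1)$ to $\Pi_{xx}(p)$. This proves (22).

**$d\ge3$.** On the torus,
$$\Pi(p)=L^{-d}\sum_{\mathbf q}\Big(p+2D\sum_{i=1}^d(1-\cos q_i)\Big)^{-1}.$$
For $p>0$ the zero mode contributes $1/(pL^d)$. The other terms are dominated by $C/|\mathbf q|^2$, which is integrable. Hence $\Pi(p)\le C+1/(pL^d)$. If $p\to0$ with $pL^d\to\infty$, then $\Pi(p)\to1+u_{\rm odd}+u_{\rm ev}$. If $p\to-2$ and $L\to\infty$, the summand stays bounded and $\Pi(p)\to-(1-u_{\rm odd}+u_{\rm ev})$.
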